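# A Short Proof of the One-Bit Precision–Expressivity Tradeoff in Quantized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization makes a Transformer cheaper to run, but it can also change what the Transformer is able to compute. Chakrabarti, Pitassi and Alman showed that one bit can make the difference: a one-layer softmax Transformer can test equality of two $(2p-1)$-bit strings with $p$ bits of fixed-point precision, and cannot with $p-1$ bits.

We give a short, self-contained proof of their theorem. A four-row embedding replaces their twenty-row one, the analysis reduces to two sums of integers, and the answer is the sign of the attention output. The construction needs no repeated or auxiliary tokens. The one-bit threshold therefore also holds for the plain concatenation of the two strings, for which they proved a two-bit separation.

## 1 Introduction

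Transformers [VSP+17] underlie current language models, and much of the cost of running them lies in storing and multiplying numbers.

**Quantization.** One way to lower this cost is to use shorter numbers. In the $p$-bit fixed-point format, a number is a scale factor times an integer of absolute value below $2^{p-1}$. We consider the setting in which the arithmetic is also quantized, so that every intermediate result is rounded.

**Prior Empirical Work on Quantization.** Eight-bit inference can preserve the accuracy of large models [DLBZ22], while more aggressive quantization can lose much of it [YAZ+22]. This raises the question of whether better weights could always undo the loss.

**Theoretical Understanding of Precision.** Circuit upper bounds for Transformers [MS23, Chi25] depend only on the growth rate of the precision. Li, Liu, Zhou and Ma [LLZM24] and Park, Park and Hwang [PPH26] study sums that are rounded after each addition, and use the rounding as a computational tool. The work closest to ours is by Chakrabarti, Pitassi and Alman [CPA26], who separate $p$ bits from $p-1$ bits. We know of no other proof of their theorem.

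**Equality.** Their separating task is equality of two strings. It is a standard hard function in deterministic communication complexity [Yao79], and it also separates Transformers from recurrent models [BHBK24].

**One-Layer Transformer Limitations.** In a single attention layer, a prefix of the input affects the last token only through a few partial sums. The lower bounds of [SHT23, PNP24, CPA26] rest on this observation, and so does ours.

### 1.1 Main Results

Throughout, Transformers have one layer, one head and value dimension $d_v=1$, as in the formal statements of [CPA26].

**Theorem 1.1 (Informal; [CPA26]).** *Let $p\ge2$ and $n>4p$. For a suitable way of writing two $(2p-1)$-bit strings as $n$ tokens,*

1. *no Transformer with fewer than $p$ bits of precision decides whether they are equal;*
2. *some Transformer with $p$ bits of fixed-point precision does.*

The first part is a pigeonhole argument. Our contribution is a simpler construction and analysis for the second part, where nearly all the work in [CPA26] lies. The proof uses no earlier result.

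## 2 Technique Overview

This section states the result formally and explains the ideas. The model is defined in Appendix A, and the complete proofs are in Appendix B.

**Input Representations.** We identify strings $\mathbf y,\mathbf z\in\{0,1\}^m$ with integers, most significant bit first. As in [CPA26], the task $\mathsf{EQ}_m$ is to decide whether $\mathbf y=\mathbf z$ under the promise $\mathbf y\le\mathbf z$. That paper writes the input in two ways:

$$
\begin{aligned}
\mathcal T^0_m(\mathbf y,\mathbf z)&=(y_1,\dots,y_m,\ \ z_1,\dots,z_m,\ \ 0,\dots,0),\\
\mathcal T^1_m(\mathbf y,\mathbf z)&=(0,y_1,y_1,y_2,\dots,y_m,\ \ z_1,z_1,0,z_2,\dots,z_m,\ \ 0,\dots,0).
\end{aligned}
$$

Each has length $n$. It is followed by a placeholder token $0$, at which the answer is read.

**Lower Bounds.** Once the tokens of $\mathbf y$ have been summed, all that remains of $\mathbf y$ is a partial numerator and a partial denominator. These two numbers must determine $\mathbf y$. This is the argument of [CPA26], which we give directly, without a communication protocol.

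**Upper Bounds.** We keep several ideas from [CPA26]. The numerator and denominator each compare about half of the bits, an offset makes room in the numerator, small attention weights vanish by rounding, and overflow signals a mismatch. The form of the weight matrices is also theirs. Three changes remove most of the work.

1. *Small weights are rounded away one at a time.* The original construction tunes them to a geometric series in order to control their total. We use a single weight that is too small to survive even one addition, so there is no total to control.
2. *One rule embeds both strings.* We fold the offset into the embedding of one bit, and apply the same rule to $\mathbf y$ and to the complement of $\mathbf z$. This is the textbook device of subtracting by adding a complement. It replaces the two repeated tokens and three constant tokens of the original construction.
3. *Only a sign is tested.* We give the leading bits to the denominator, so the promise leaves it just two possible values. The numerator then only needs the right sign, and it is allowed to overflow.

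### 2.1 Tradeoff with Fixed-Point Precision

**Theorem 2.1 (Tight Tradeoff).** *Let $p\ge2$ and $m=2p-1$. Let $\mathcal T$ be $\mathcal T^0_m$ or $\mathcal T^1_m$, with any length $n$ for which it is defined. Among one-layer Transformers with one head and $d_v=1$,*

1. *none computes $\mathsf{EQ}_m$ on $\mathcal T$ with at most $p-1$ bits of precision;*
2. *one computes $\mathsf{EQ}_m$ on $\mathcal T$ with $p$ bits of fixed-point precision.*

For $\mathcal T^1_m$, this is the main theorem of [CPA26] (Theorem 2.4 there). For $\mathcal T^0_m$, it closes the gap left in their Theorem 2.1.

Their statement nominally includes two degenerate cases. At $p=1$, the only finite number in the format is $0$, so no Transformer can output $1$, and this case must be excluded. (Their embedding table presupposes $p\ge6$.) At $n=4p+1$, the representation $\mathcal T^1_m$ does not fit, since it needs $4p+2$ tokens, but $\mathcal T^0_m$ does.

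The theorem follows from two lemmas, both in the setting of Theorem 2.1.

**Lemma 2.2 (Lower Bound).** *If a Transformer with $q$ bits of precision computes $\mathsf{EQ}_m$ on $\mathcal T$, then $q\ge p$.*

**Lemma 2.3 (Upper Bound).** *Some Transformer with $p$ bits of fixed-point precision computes $\mathsf{EQ}_m$ on $\mathcal T$. It has embedding dimension $3$ and one hidden MLP node.*

*Proof overview.* Let $M=2^{p-1}-1$. Split each string into its first $p-1$ bits (hi) and its last $p$ bits (lo). Apart from overflow, the attention head computes

$$
\frac{1+\mathbf y_{\rm lo}-\mathbf z_{\rm lo}}{M+\mathbf z_{\rm hi}-\mathbf y_{\rm hi}}.
$$

If the leading parts differ, the denominator overflows. If only the trailing parts differ, the numerator is at most $0$. So the quotient is positive exactly when the strings are equal.

*Proof of Theorems 2.1 and 1.1.* The two lemmas are the two parts of Theorem 2.1. Theorem 1.1 follows because $\mathcal T^0_m$ is defined for every $n>4p$. To obtain Theorem 1.1 without the promise, let the representation list the smaller string first. ∎

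## 3 Conclusion

The one-bit threshold comes from one counting argument and two integer sums. It holds from $p=2$ onward and does not depend on padding the input. The argument uses the left-to-right summation of a single attention layer, and it does not address deeper Transformers.

## References

[BHBK24] S. Bhattamishra, M. Hahn, P. Blunsom, V. Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. NeurIPS, 2024.

[Chi25] D. Chiang. Transformers in uniform TC⁰. TMLR, 2025.

[CPA26] S. Chakrabarti, T. Pitassi, J. Alman. Every bit counts: A theoretical study of precision–expressivity tradeoffs in quantized Transformers. arXiv:2602.02707, 2026.

[DLBZ22] T. Dettmers, M. Lewis, Y. Belkada, L. Zettlemoyer. LLM.int8(): 8-bit matrix multiplication for Transformers at scale. NeurIPS, 2022.

[LLZM24] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers Transformers to solve inherently serial problems. ICLR, 2024.

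[MS23] W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision Transformers. TACL, 2023.

[PNP24] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. COLM, 2024.

[PPH26] S. Park, Y. Park, G. Hwang. On the expressive power of floating-point Transformers. arXiv:2601.16450, 2026.

[SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS, 2023.

[VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[Yao79] A. C.-C. Yao. Some complexity questions related to distributive computing. STOC, 1979.

[YAZ+22] Z. Yao et al. ZeroQuant: Efficient and affordable post-training quantization for large-scale Transformers. NeurIPS, 2022.

## A Notations and Preliminaries

We use the model of [CPA26]. Appendix C discusses the points at which that model admits more than one reading.

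### A.1 Transformers

The embedding assigns a row vector $X_j\in\mathbb R^d$ to position $j$, as a function of $j$ and the token there. Given $W^Q,W^K\in\mathbb R^{d\times d_q}$ and $W^V\in\mathbb R^{d\times1}$, put $Q=X_{n+1}W^Q$, $K_j=X_jW^K$ and $V_j=X_jW^V$. At the placeholder, self-attention computes

$$
r_j=e^{\langle Q,K_j\rangle},\qquad N=\sum_{j=1}^{n+1}r_jV_j,\qquad D=\sum_{j=1}^{n+1}r_j,\qquad s=N/D.
$$

The number $s$ is passed to an MLP with one hidden layer, with ReLU at its hidden and output nodes. The answer is $1$ if the first output node equals $1$, and is $0$ otherwise, as in the protocol of [CPA26, Appendix B.1].

### A.2 Computations with Bounded Precision

Let $M=2^{p-1}-1$. A *$p$-bit fixed-point number of scale $\lambda>0$* is a number $\lambda k$, where $k$ is an integer and $|k|\le M$. The scale accounts for both the position of the binary point and the scaling factor of [CPA26]. Each parameter and intermediate quantity has a scale, which is fixed with the Transformer and does not depend on the input.

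Each operation is performed exactly and then rounded to the nearest multiple of the result's scale $\lambda$, with ties going toward zero. A rounded result beyond $\pm\lambda M$ becomes $\pm\infty$. Infinities follow the usual machine rules. In particular, an indeterminate form such as $\infty/\infty$ gives NaN, and every operation on NaN returns NaN.

### A.3 Self-attention Computation with Bounded Precision

As in the lower-bound proof of [CPA26], $N$ and $D$ are accumulated as scalars from left to right, with rounding after each addition. The following is immediate from the definitions.

> $(*)$ At scale $1$, a sum of integers is computed exactly until a partial sum first leaves $[-M,M]$. From then on, it equals the infinity with the sign of that partial sum.

## B Proofs of Section 2

### B.1 Lower Bound

*Proof of Lemma 2.2.* The query $Q$ is the same on all inputs. Hence the pair $\sigma(\mathbf y)$ of partial sums of $N$ and $D$ just after the token $y_m$ depends only on $\mathbf y$. The answer depends only on $\sigma(\mathbf y)$ and $\mathbf z$.

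If $\mathbf y<\mathbf y'$, then $(\mathbf y,\mathbf y')$ and $(\mathbf y',\mathbf y')$ both satisfy the promise and have different answers. So $\sigma$ is injective and takes $2^{2p-1}$ values.

On the other hand, $\sigma$ takes fewer than $2^{2q+1}$ values. This is clear in any format whose numbers are $q$-bit strings. It remains true in ours, where $\pm\infty$ and NaN are extra symbols. Indeed, $q\ge2$ because the Transformer can output $1$. So the numerator has at most $2^q+2<2^{q+1}$ values, and the denominator, which is never negative, has at most $2^{q-1}+2\le2^q$.

Thus $2p-1<2q+1$, that is, $q\ge p$. ∎

### B.2 Upper Bound

*Proof of Lemma 2.3.* Put $\varepsilon=2^{-p}$. Let $\mathbf y_{\rm hi}\in[0,M]$ and $\mathbf y_{\rm lo}\in[0,2M+1]$ be the integers with binary digits $y_1\dots y_{p-1}$ and $y_p\dots y_m$. Define $\mathbf z_{\rm hi}$ and $\mathbf z_{\rm lo}$ in the same way.

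**Embedding.** For each $i\le m$, give *index* $i$ to the first position holding $y_i$ and to the first position holding $z_i$. Let $x=y_i$ at the former and $x=1-z_i$ at the latter. Embed every token as $(1,\log_2r,v)$, where:

| Token | $r$ | $v$ |
|---|---|---|
| index $i<p$, with $x=0$ | $2^{p-1-i}$ | $0$ |
| index $i=p$ | $\varepsilon$ | $2^{p-1}x-M$ |
| index $i>p$ | $\varepsilon$ | $2^{m-i}x$ |
| any other token | $\varepsilon$ | $0$ |

Every $v$ is an integer in $[-M,M]$. In the second row it is $-M$ or $1$.

**Construction of the Weights.** Take

$$
W^Q=(\ln2,0,0)^T,\qquad W^K=(0,1,0)^T,\qquad W^V=(0,0,1/\varepsilon)^T.
$$

A token then contributes $r$ to $D$. It contributes $rv/\varepsilon=v$ to $N$, because $v=0$ whenever $r\ne\varepsilon$.

All scales are $1$, including those of $N$ and $D$, except the following:

- $\ln2$ for $W^Q$, $Q$ and the inner products $\langle Q,K_j\rangle$;
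- $1/\varepsilon$ for $W^V$, the values $V_j$ and the first MLP weight;
- $\varepsilon$ for $s$, and for $r_j$ at positions where the first row never applies.

The keys $\log_2r$ are integers in $[-p,p-2]$, so they fit the format when $p\ge3$. When $p=2$ they are $0$ or $-2$, and we double the scales of the second embedding coordinate, the keys and the inner products. All contributions are therefore computed exactly, except that a weight $\varepsilon$ stored at scale $1$ becomes $0$. Such a token has $v=0$, so $N$ is unaffected.

**Denominator.** Adding $\varepsilon$ to an integer in $[0,M]$ and rounding returns that integer. So only the first row affects $D$. It contributes nonnegative integers with total $(M-\mathbf y_{\rm hi})+\mathbf z_{\rm hi}$. By $(*)$,

$$
D=M\ \text{ if }\ \mathbf y_{\rm hi}=\mathbf z_{\rm hi},\qquad D=\infty\ \text{ if }\ \mathbf y_{\rm hi}<\mathbf z_{\rm hi}.
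$$

**Numerator.** The contributions of $\mathbf y$ add up to $\mathbf y_{\rm lo}-M$, and those of $\mathbf z$ to $(2M+1-\mathbf z_{\rm lo})-M$. The exact total is therefore

$$
T=1+\mathbf y_{\rm lo}-\mathbf z_{\rm lo}.
$$

Within each string, the token of index $p$ makes the first nonzero contribution, and all later contributions are nonnegative.

- Suppose $\mathbf y_{\rm lo}=\mathbf z_{\rm lo}$. The two tokens of index $p$ have opposite values of $x$, so the only negative term is a single $-M$. No exact partial sum falls below $-M$. By $(*)$, $N$ is $1$ or $+\infty$.
- Suppose $\mathbf y_{\rm lo}<\mathbf z_{\rm lo}$. Then $T\le0$ and $\mathbf y_{\rm lo}\le2M$. Every exact partial sum is at most $\max\{0,\ \mathbf y_{\rm lo}-M,\ T\}\le M$. By $(*)$, $N$ is $T$ or $-\infty$, so $N\le0$.

**Wrapping up.** If $\mathbf y=\mathbf z$, then $N/D\ge1/M>\varepsilon$. After rounding, $s\ge\varepsilon$, possibly with $s=+\infty$.

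If $\mathbf y<\mathbf z$, there are two cases. When $\mathbf y_{\rm hi}<\mathbf z_{\rm hi}$, we have $D=\infty$, so $s$ is $0$ or NaN. Otherwise $\mathbf y_{\rm hi}=\mathbf z_{\rm hi}$ and $\mathbf y_{\rm lo}<\mathbf z_{\rm lo}$, so $D=M$ and $s\le0$.

**MLP layer.** The network

$$
s\mapsto\mathrm{ReLU}\bigl(1-\mathrm{ReLU}(1-s/\varepsilon)\bigr)
$$

returns $1$ for $s\ge\varepsilon$ and $0$ for $s\le0$, including infinite $s$. On NaN it does not return $1$. Hence the answer is $1$ exactly when $\mathbf y=\mathbf z$. ∎

## C Remarks on the Precision Format

The proofs above do not depend on these remarks.

**A moving binary point.** The definition in [CPA26] can be read as letting the binary point move with the data, so that the numbers are $\lambda k2^{-j}$ with $|k|\le M$ and $0\le j\le p-1$. Our Transformer works unchanged under this reading. The range is the same, integers are still exact, and $\varepsilon$ is at most half the finest spacing at $\lambda=1$, so it is still rounded away. The lower bound, here as in [CPA26], counts the bits of a stored number. A data-dependent point position must be included in that count.

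**One scale per tensor.** For $p\ge3$, the attention weights are the only tensor in which we use two scales. On $\mathcal T^1_m$, even this can be avoided. Share the weight $2^{p-2}$ equally between the two copies of $y_1$, and likewise for $z_1$. Replace $\varepsilon$ by $1/2$ in the table and in $W^V$. Every attention weight then fits at scale $1/2$. The proof is otherwise unchanged, since ties round toward zero.

**Infinite values.** Any proof of the theorem must deal with overflow. With fixed scales, only $(2^p-1)2^{p-1}<2^m$ pairs of partial sums are finite. By the injectivity shown in Appendix B.1, some accepted input must therefore have a non-finite partial sum. In [CPA26], the partial numerator reaches $M+1$ when the first $p$ bits of $\mathbf y$ are all ones. Testing only the sign, as we do, handles such inputs with no separate argument.

Both constructions also divide one infinity by another on some unequal inputs, and need that outcome to be rejected. If one prefers the convention $\pm\infty/\infty=0$ to NaN, our proof is unchanged, and the MLP itself always outputs $0$ or $1$.
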